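# Selection Variance in Bayesian Transfer Learning: A Sharp Bound for Orthogonal Designs and Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging over which of $K$ sources are informative adds a between-configuration term to the posterior variance of the target coefficients. Polson and Zantedeschi (2026) found this term negligible in a simulation with ridge priors. We determine how large its expectation under the model can be when the designs have orthogonal columns, the noise variance is known, and the $p$ coordinates are a priori independent given the configuration. If the prior on configurations has entropy $H$, the term, summed over coordinates and measured in units of $\sigma^2/n_0$, is at most
$$\{4/\pi^2+o(1)\}\,H\log(p/H)\{\log\log(p/H)\}^2$$
as $p/H\to\infty$. No tail or moment condition is needed. An example inside the contrast hierarchy attains this order for every fixed inclusion probability, and attains the constant as that probability tends to zero. For the horseshoe with random global scales we obtain an upper bound of order $(K+\log p)\log p\,(\log\log p)^2$. The proofs rest on an asymptotically exact inequality comparing two arbitrary Gaussian location mixtures on the line with their derivatives. At polynomial regularization, this inequality reduces the cubic logarithm in the empirical Bayes regret bound of Jiang and Zhang (2009) to one logarithm times a squared iterated logarithm. A variant of the example shows that the iterated logarithm in the subgaussian bound of Chen and Wu (2026) cannot be removed.

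**Keywords:** Bayesian model averaging; Bernstein inequality; empirical Bayes; Gaussian mixtures; horseshoe; source selection; transfer learning.

## 1 Introduction

A target regression with coefficient $\boldsymbol\beta\in\mathbb R^p$ is accompanied by $K$ auxiliary studies, and a latent configuration $\boldsymbol\gamma\in\{0,1\}^K$ records which of them are informative. Jamshidian (2026) averages over $\boldsymbol\gamma$, so that doubt about the sources reaches the credible intervals for the target. Given the data $\mathcal D$, this doubt adds to the posterior variance of $\beta_j$ the amount

$$V_j(\mathcal D)=\sum_{\boldsymbol\gamma}p(\boldsymbol\gamma\mid\mathcal D)\big\{\mathbb E(\beta_j\mid\mathcal D,\boldsymbol\gamma)-\mathbb E(\beta_j\mid\mathcal D)\big\}^2.\tag{1}$$

Polson and Zantedeschi (2026, Section 6.2) identify (1) as the reason for averaging and report that it is negligible in their experiment. That experiment uses ridge priors, and they leave adaptive shrinkage untested. Could a different prior on the coefficients make (1) large?

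We answer this for orthogonal designs, the setting of their Proposition 7. If the coordinates are independent given $\boldsymbol\gamma$, each nat of uncertainty about the sources contributes at most a slowly growing multiple of the sampling variance of one coefficient. We find that multiple, including its leading constant.

### 1.1 Contributions

Write $\ell(x)=\log x\,(\log\log x)^2$.

(i) *A bound for all priors with independent coordinates.* With orthogonal designs and known variance, the model expectation of $\sum_jV_j(\mathcal D)$ is at most $\{4/\pi^2+o(1)\}H\ell(p/H)\,\sigma^2/n_0$ as $p/H\to\infty$. Here $H\le K\log2$ is the prior entropy of $\boldsymbol\gamma$ (Theorem 6). The nuisance block may be pooled or source-specific. The random global scales of the horseshoe add $\log p+O(1)$ to the entropy (Corollary 7).

(ii) *The bound is attained.* There are independent, identically distributed priors on the anchor and contrast coordinates for which the selection variance has order $K\ell(p/K)$. The constant $4/\pi^2$ is approached as the inclusion probability tends to zero (Theorem 8).

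(iii) *An exact inequality for Gaussian mixtures.* Among all unit-variance Gaussian location mixtures on the line with $\int(f-g)^2/(f+g)\le\varepsilon$, the supremum of $\int(f'-g')^2/(f+g)$ is $\{2/\pi^2+o(1)\}\varepsilon\ell(1/\varepsilon)$ as $\varepsilon\to0$ (Theorem 1). This gives new upper and lower bounds on empirical Bayes regret (Corollary 4).

### 1.2 Related work and outline

The expectation of (1) is the excess Bayes risk of the model average over an oracle that knows $\boldsymbol\gamma$. Under Gaussian priors the conditional posterior means are affine in the target data. Aggregation results in the line of Leung and Barron (2006) then apply. In particular, Theorem 2.1 of Bellec (2018) bounds the total excess by $60K(\log2)\sigma^2/n_0$. Our example shows that a bound free of $p$ is false for general independent coordinates.

The closest work compares the scores of two Gaussian mixtures at Hellinger distance $h$. Jiang and Zhang (2009) bound the regret, regularized at level $\rho$, by a multiple of $h^2\max\{\log^3(1/\rho),\log(1/h)\}$. Chen and Wu (2026) obtain the sharp order for compactly supported priors. For subgaussian priors they prove an upper bound of order $h^2\ell(h^{-2})$, which they describe as optimal up to iterated logarithms. Their power of the logarithm increases for heavier tails, and their assumptions exclude the horseshoe. Cannella et al. (2026) and Ignatiadis and Kankanala (2026) study the related regret of hierarchical Bayes rules.

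Like Chen and Wu, we treat the comparison as a weighted Bernstein inequality. They use polynomial approximation, whereas we use harmonic measure in a strip and the classical interpolation proof of Bernstein's inequality (Boas, 1954). The example draws on a known feature of exponential weights: their Markov–Bernstein constant grows as the logarithm of the degree (Nevai and Totik, 1986). Bizeul and Klartag (2025) use the same Meixner–Pollaczek polynomials as we do to study approximation under such weights. The summation over coordinates is a form of Han's (1978) inequality.

Section 2 states the model. Section 3 treats one coordinate, and Section 4 returns to source selection. Section 5 discusses the limits of the results. All proofs are in the appendix.

## 2 Setup

### 2.1 The hierarchy

The designs are fixed, $\sigma^2$ is known, and the studies are independent given the parameters:

$$y^{(0)}\sim\mathcal N(X^{(0)}\boldsymbol\beta,\sigma^2I),\qquad\boldsymbol\beta=\mathbf w+\boldsymbol\delta,$$

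$$y^{(k)}\sim\mathcal N\big(X^{(k)}\{\gamma_k\mathbf w+(1-\gamma_k)\mathbf v_k\},\sigma^2I\big),\qquad k=1,\dots,K.$$

Here $\mathbf w$ is the anchor and $\boldsymbol\delta$ is the contrast. The nuisance vectors $\mathbf v_k$ may have any joint prior. They coincide in the pooled specification. We make two assumptions.

**(A1)** $X^{(0)\top}X^{(0)}=n_0I_p$, and every $X^{(k)\top}X^{(k)}$ is diagonal.

**(A2)** There is a parameter $\eta$, which includes $\boldsymbol\gamma$, such that given $\eta$ the pairs $(w_1,\delta_1),\dots,(w_p,\delta_p)$ and the collection $(\mathbf v_k)_{k\le K}$ are mutually independent.

With fixed hyperparameters one takes $\eta=\boldsymbol\gamma$. For a global-local prior, $\eta$ also contains the global scales.

### 2.2 Selection variance

Our object is

$$V=\frac{n_0}{\sigma^2}\,\mathbb E\sum_{j=1}^pV_j(\mathcal D),$$

where the expectation is over the prior and the data. In these units, least squares on the target alone has risk $p$.

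Let $S$ denote the source data. By (A1), the target data reduce to

$$Y=\frac{X^{(0)\top}y^{(0)}}{\sigma\sqrt{n_0}}=\theta+Z,\qquad\theta=\frac{\sqrt{n_0}\,\boldsymbol\beta}{\sigma},$$

with $Z\sim\mathcal N(0,I_p)$ independent of $(\theta,\eta,S)$. Hence

$$V=\mathbb E\big\|\mathbb E(Z\mid Y,S,\boldsymbol\gamma)-\mathbb E(Z\mid Y,S)\big\|^2.\tag{2}$$

This is finite even when the prior has no moments.

Throughout, $\varphi$ is the standard normal density. A *mixture* is a density $G*\varphi$ with $G$ a probability measure on $\mathbb R$. Information is in nats. The symbol $e_L$ denotes a universal bounded function of $L\ge3$ that tends to zero as $L\to\infty$ and may change between statements.

## 3 An inequality for Gaussian mixtures

If $Y=\theta+Z$ is scalar with density $f$, then $\mathbb E(Z\mid Y=y)=-f'(y)/f(y)$. Evidence about the configuration therefore depends on differences between densities, while (2) depends on differences between their derivatives.

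**Theorem 1 (Densities and derivatives).** *As $\varepsilon\to0$,*

$$\sup\Big\{\int\frac{(f'-g')^2}{f+g}:\ f,g\text{ mixtures},\ \int\frac{(f-g)^2}{f+g}\le\varepsilon\Big\}=\Big\{\frac2{\pi^2}+o(1)\Big\}\,\varepsilon\,\ell(1/\varepsilon).$$

### 3.1 The two bounds

We need each half of the theorem in a slightly stronger form.

**Proposition 2 (Weighted Bernstein inequality).** *Let $\nu$ be a probability measure and $\mu$ a signed measure with $|\mu|\le3\nu$. Put*

$$\bar f=\nu*\varphi,\qquad d=\mu*\varphi,\qquad\Delta_0=\int d^2/\bar f,\qquad\Delta_1=\int d'^2/\bar f.$$

*Then for every $L\ge3$,*

$$\Delta_1\le(2/\pi^2+e_L)\,L(\log L)^2\,(\Delta_0+e^{-L}).$$

**Proposition 3 (An extremal pair).** *For all small $\varepsilon$ there are finitely supported priors $G_\pm$ whose mixtures have the form $\bar f(1\pm u)$ and satisfy, as $\varepsilon\to0$,*

$$\sup|u|\to0,\qquad\int\bar fu^2\sim\varepsilon,\qquad\int\bar fu'^2\sim\int\frac{\{(\bar fu)'\}^2}{\bar f}\sim\frac2{\pi^2}\,\varepsilon\,\ell(1/\varepsilon).$$

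The idea of the example is as follows. Put almost all the prior mass at $\pm R$, with $R^2\approx2\log(1/\varepsilon)$. Between the two atoms, $1/\bar f$ has a sharp peak shaped like $1/\cosh(Ry)$. Under that weight, polynomials of degree $n$ can imitate a sine wave of frequency about $(R/\pi)\log n$. A very small perturbation of the prior near zero produces such a polynomial, with $n$ almost as large as $R^2$. The squared frequency is then about $(2/\pi^2)\ell(1/\varepsilon)$.

### 3.2 Consequences for regret

**Corollary 4 (Regret and Hellinger distance).** *For mixtures $f\ne g$, let $h^2=\int(\sqrt f-\sqrt g)^2$. There are universal constants $c,C>0$ with the following properties.*

*(a) If $h^2\le e^{-3}$ and $0<\rho\le e^{-1}$, then*

$$\int\Big(\frac{f'}{f\vee\rho}-\frac{g'}{g\vee\rho}\Big)^2f\le Ch^2\{\log(1/\rho)+\ell(h^{-2})\}.$$

*(b) There are pairs of priors, each satisfying $\mathbb Ee^{\theta^2/4}\le2$, for which $h\to0$ and*

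$$\int\Big(\frac{f'}f-\frac{g'}g\Big)^2f\ge c\,h^2\ell(h^{-2}).$$

When $\rho$ is a power of $h$, part (a) improves the cubic logarithm of Jiang and Zhang (2009) with no assumption on the priors. Part (b) matches the subgaussian upper bound in Theorem 3 of Chen and Wu (2026), including its squared iterated logarithm.

## 4 How large the selection variance can be

### 4.1 The upper bound

The first step converts Proposition 2 into a statement about information.

**Proposition 5 (One coordinate).** *Let $Y=\theta+Z$ be scalar, with $Z\sim\mathcal N(0,1)$ independent of $(\theta,\eta)$. For every joint law of $(\theta,\eta)$ and every $L\ge3$,*

$$\mathbb E\{\mathbb E(Z\mid Y,\eta)-\mathbb E(Z\mid Y)\}^2\le(4/\pi^2+e_L)\,L(\log L)^2\{I(\eta;Y)+e^{-L}\}.$$

We apply this to each coordinate given all the others. Under (A1) and (A2), the resulting informations sum to at most the information in the whole target sample.

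**Theorem 6 (Selection variance).** *Assume (A1) and (A2), and let $B>0$ satisfy $I(\eta;Y\mid S)\le B$. For every $L\ge3$,*

$$V\le(4/\pi^2+e_L)\,L(\log L)^2\,(B+pe^{-L}).\tag{3}$$

*In particular, $V\le\{4/\pi^2+o(1)\}B\,\ell(p/B)$ as $p/B\to\infty$, uniformly over the priors and designs. If $\eta=\boldsymbol\gamma$, one may take $B$ to be the entropy of $\boldsymbol\gamma$.*

No sample size appears on the right of (3). With $\eta=\boldsymbol\gamma$ and $K=o(p)$, the selection variance is therefore a vanishing fraction of the target-only least squares risk, whatever the source sample sizes.

### 4.2 Global-local priors

Let $w_j=\sigma\tau_w\lambda_j\xi_j$ and $\delta_j=\sigma\tau_\delta\lambda'_j\xi'_j$, with positive scales and standard normal $\xi_j,\xi'_j$. Suppose that the local scales, the normal variables, the pair $\tau=(\tau_w,\tau_\delta)$, the configuration and the nuisance block are mutually independent.

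**Corollary 7 (Random global scales).** *Assume (A1), and suppose $\log\tau_w$ and $\log\tau_\delta$ have finite variances. Then Theorem 6 holds with $B=K\log2+\log p+C$. Consequently, for $p\ge21$,*

$$V\le C'(K+\log p)\,\ell(p).$$

*The constants depend only on the two variances.*

This covers the horseshoe (Carvalho et al., 2010), with or without the truncation $\tau_\delta<\tau_w$ of Jamshidian (2026).

### 4.3 A hierarchy that attains the bound

Let the $\gamma_k$ be independent Bernoulli$(\alpha)$ variables, each with entropy $H_2(\alpha)$. Let $V^\star(p,K,\alpha)$ be the supremum of $V$ over designs satisfying (A1) and priors satisfying (A2) with $\eta=\boldsymbol\gamma$. Define

$$m(\alpha)=\sup_{\lambda>0}\ \lambda\,\mathbb E\operatorname{Var}(\gamma_1\mid\sqrt\lambda\,\gamma_1+Z_1)>0.$$

**Theorem 8 (Sharpness).** *For fixed $\alpha\in(0,1)$, as $p/K\to\infty$,*

$$\frac{2\,m(\alpha)}{\pi^2}-o(1)\le\frac{V^\star(p,K,\alpha)}{K\,\ell(p/K)}\le\frac{4H_2(\alpha)}{\pi^2}+o(1).$$

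*The ratio of the two constants tends to one as $\alpha\to0$. The lower bound holds under both the pooled and the source-specific nuisance specification. It needs only independent anchor, contrast and nuisance blocks whose coordinates are independent, identically distributed and finitely supported.*

In the example, each source measures its own block of coordinates. Each anchor coordinate carries one bit, which determines whether the corresponding target coordinate follows a translate of $G_+$ or of $G_-$. An informative source reveals these bits. The target sample gives only a bounded amount of evidence on whether the revealed bits are the right ones. Yet accepting them moves the posterior mean by a squared distance of order $\ell(p/K)$.

## 5 Discussion

Under (A1) and (A2), the small selection variance seen by Polson and Zantedeschi (2026) is a general feature of the hierarchy. Replacing ridge priors by arbitrary priors with independent coordinates multiplies the bound of order $K$ by $\ell(p/K)$, and that factor is necessary. Averaging can therefore inflate the expected total posterior variance by a constant factor only when the oracle's own expected total variance is at most of order $K\ell(p/K)\sigma^2/n_0$.

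The results have four limits.

- Assumption (A1) requires at least $p$ target observations, so it excludes the random designs with $n_0<p$ in their simulations.
- The quantity $V$ is an expectation under the model. It does not measure the cost of a misspecified nuisance block.
- The extremal priors are not normal scale mixtures, and we do not claim that Corollary 7 is sharp for the horseshoe.
- For a fixed inclusion probability, such as $1/2$, Theorem 8 gives the order but not the exact constant.

## A Proofs

### A.1 Proposition 2

Let $\theta\sim\nu$ and $Y=\theta+Z$. The function $d$ is entire and real on the real line, and

$$|d(y+iv)|\le3e^{v^2/2}\bar f(y),\qquad|d'(y)|\le3\bar f(y)\,\mathbb E(|Z|\mid Y=y).\tag{4}$$

Thus $\Delta_1\le9$, and it suffices to treat large $L$. Fix $a\in[2/3,1)$ and an integer $N\ge1$. Put

$$R=\sqrt{2L/a},\qquad\Omega=\frac2\pi R\log R,\qquad r=\frac{N\pi}\Omega.$$

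Then $Rr\to0$ as $L\to\infty$. All error terms below are uniform in $\mu$ and $\nu$.

*Step 1: a set on which $\log\bar f$ cannot rise quickly.* Let $M(y)=\mathbb E(e^{aZ^2/2}\mid Y=y)$ and $\mathcal G=\{M\le e^L\}$. Off $\mathcal G$, Jensen's inequality and the monotonicity of $(\log x)/x$ give

$$\mathbb E(Z^2\mid Y=y)\le(2/a)\log M(y)\le(2/a)Le^{-L}M(y).$$

Since $\int\bar fM=(1-a)^{-1/2}$, (4) yields

$$\int_{\mathcal G^c}d'^2/\bar f\le C_aLe^{-L}.\tag{5}$$

Now let $y\in\mathcal G$. We have $\bar f(y+t)/\bar f(y)=e^{-t^2/2}\,\mathbb E(e^{-tZ}\mid Y=y)$. For $0<\lambda\le1$, the inequality $-tZ\le t^2/(2a\lambda)+a\lambda Z^2/2$ gives

$$\log\mathbb E(e^{-tZ}\mid Y=y)\le\frac{t^2}{2a\lambda}+\lambda L.$$

Take $\lambda=\min\{1,|t|/\sqrt{2aL}\}$. The right side is $R|t|$ if $\lambda<1$, and at most $t^2/a$ otherwise. Therefore

$$\log\bar f(y+t)\le\log\bar f(y)+R|t|+t^2\qquad(y\in\mathcal G,\ t\in\mathbb R).\tag{6}$$

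*Step 2: growth of $d$ off the real line.* Let $\zeta=s+iv$ with $|s|\le r$ and $0<v\le r$. Let $U+iW$ be the exit point from the strip $\{0<\operatorname{Im}z<R\}$ of a planar Brownian motion started at $iv$. Then $W\in\{0,R\}$, and optional stopping gives

$$\mathbb EW=v,\qquad\mathbb EU=0,\qquad\mathbb EU^2=v(R-v).$$

On $\{W=0\}$, the point $U$ is also the exit point from the upper half-plane, whose law is Cauchy with scale $v$. Split $\mathbb E|U|$ over the events $\{|U|\le R,W=0\}$, $\{|U|\le R,W=R\}$ and $\{|U|>R\}$. This gives

$$\mathbb E|U|\le\frac v\pi\log\Big(1+\frac{R^2}{v^2}\Big)+v+v\le\frac2\pi v\log\frac Rv+3v.$$

Because $Rv\le Rr\to0$, it follows that

$$R\,\mathbb E|U|\le2\Omega v+\frac2\pi Rv\log\frac1{Rv}+3Rv=2\Omega v+o(1).\tag{7}$$

Put $q_0=d^2/\bar f$ and $q_R=9e^{-R^2}\bar f$. By (4), on both edges of the strip,

$$|d(x+iW)|^2\le\bar f(x)\,e^{2RW}q_W(x).$$

The function $\log|d|^2$ is subharmonic and bounded above on the strip, so

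$$\log|d(y+\zeta)|^2\le\mathbb E\log\bar f(y+s+U)+2Rv+\mathbb E\log q_W(y+s+U).$$

For $y\in\mathcal G$, (6) and (7) bound the first term by $\log\bar f(y)+2\Omega v+o(1)$. By Jensen's inequality, the last term is at most $\log Q_\zeta(y)$, where $Q_\zeta(y)=\mathbb Eq_W(y+s+U)$. Hence, for large $L$ and $y\in\mathcal G$,

$$|d(y+\zeta)|\le2e^{\Omega|v|}\sqrt{\bar f(y)Q_\zeta(y)},\qquad\int Q_\zeta\le\Delta_0+e^{-L}.\tag{8}$$

By conjugation, (8) also holds for $-r\le v<0$, with $Q_\zeta=Q_{\bar\zeta}$.

*Step 3: interpolation.* Integrate $d(y+\zeta)/(\zeta^2\cos\Omega\zeta)$ around the square with corners $(\pm1\pm i)r$. The residue at zero is $d'(y)$. The other poles are $t_k=(k+\frac12)\pi/\Omega$ for $-N\le k<N$. On the square, $|\zeta|\ge r$ and $|\cos\Omega\zeta|\ge e^{\Omega|\operatorname{Im}\zeta|}/3$. Thus

$$|d'(y)|\le\Omega\sum_{k=-N}^{N-1}\frac{|d(y+t_k)|}{\pi^2(k+\frac12)^2}+\frac{2\Omega}N\operatorname*{avg}_\zeta\,|d(y+\zeta)|e^{-\Omega|\operatorname{Im}\zeta|},$$

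where the average is over the boundary of the square.

The weights $\pi^{-2}(k+\frac12)^{-2}$ sum to at most one. For $y\in\mathcal G$, (6) gives $|d(y+t_k)|^2\le\{1+o(1)\}\bar f(y)q_0(y+t_k)$. Divide by $\sqrt{\bar f(y)}$, use (8), and apply Minkowski's inequality in $L^2(\mathcal G)$:

$$\Big(\int_{\mathcal G}d'^2/\bar f\Big)^{1/2}\le\Omega\{1+4/N+o(1)\}(\Delta_0+e^{-L})^{1/2}.$$

Finally, $\Omega^2\sim2L(\log L)^2/(a\pi^2)$, and the bound in (5) is $o(\Omega^2e^{-L})$. Since $a$ can be arbitrarily close to one and $N$ arbitrarily large, the proposition follows. □

### A.2 Proposition 3 and Theorem 1

Let $X$ have density $\frac12\operatorname{sech}(\pi x/2)$, so that $\mathbb Ee^{zX}=1/\cos z$ for $|\operatorname{Re}z|<\pi/2$. Write $\|F\|^2=\mathbb EF(X)^2$. For large $R$ put

$$n=\lfloor R^2/\log^2R\rfloor,\qquad e^{2\omega}=n/\log^2R,\qquad\kappa=R^{-4}.$$

Then $\omega\sim\log R$ as $R\to\infty$.

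*Step 1: a polynomial close to a sine wave.* Define the Meixner–Pollaczek polynomials by

$$\Gamma(x,s)=(1+s^2)^{-1/2}e^{x\arctan s}=\sum_{k\ge0}p_k(x)s^k,\qquad|s|<1.$$

The polynomial $p_k$ has degree $k$ and the parity of $k$. We use three further facts.

- For small real $s,s'$ we have $\mathbb E\,\Gamma(X,s)\Gamma(X,s')=1/(1-ss')$. Hence the $p_k$ are orthonormal.
- Since $\partial_x\Gamma=\Gamma\arctan s$, we have $p_k'=\sum_{j\le k,\ j\text{ odd}}\pm p_{k-j}/j$. Hence $\|p_k'\|\le2$.
- The absolute coefficients of $p_k$ sum to at most one. Indeed, that sum is at most the coefficient of $s^k$ in $(1-s^2)^{-1/2}e^{\operatorname{artanh}s}=1/(1-s)$.

Setting $s=it$ with $t=\tanh\omega$ gives

$$e^{i\omega x}=\operatorname{sech}\omega\sum_{k\ge0}(it)^kp_k(x).$$

Let $P$ be the imaginary part of this series truncated at $k=n$. It is odd, and its absolute coefficients sum to at most $n$. Since $1-t\ge e^{-2\omega}$, the remainder $F(x)=\sin\omega x-P(x)$ satisfies

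$$\|F\|+\|F'\|\le3\sum_{k>n}t^k\le3e^{2\omega}\exp(-ne^{-2\omega})\le3R^2e^{-\log^2R}\to0.\tag{9}$$

*Step 2: an exponential sum.* Put $\tilde x=\sinh(\kappa x)/\kappa$ and

$$T(x)=P(\tilde x)=\sum_{|j|\le n}c_je^{j\kappa x}.$$

Then $c_{-j}=-c_j$ and

$$\sum_j|c_j|\le n\kappa^{-n}=\exp\{O(R^2/\log R)\}.\tag{10}$$

We claim that

$$\|T-\sin(\omega\,\cdot)\|+\|T'-\omega\cos(\omega\,\cdot)\|\to0.\tag{11}$$

On $|x|\le R^2$ we have $|\tilde x-x|\le R^{-2}$ and $1\le d\tilde x/dx\le1+R^{-4}$. There, the densities of $X$ at $x$ and at $\tilde x$ differ by a factor of at most two. A change of variable bounds the contribution of this region to (11) by $O(\|F\|+\|F'\|+\omega^2R^{-2})$, which tends to zero by (9).

On $|x|>R^2$, for large $R$,

$$|T(x)|+|T'(x)|\le2n^2(1+|x|)^ne^{(n+1)\kappa|x|}\le e^{|x|/2}.$$

The density of $X$ is at most $e^{-\pi|x|/2}$, so this region also contributes $o(1)$. This proves (11).

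*Step 3: the priors.* Let $L=\log(1/\varepsilon)$. Define $R$ and $b>0$ by

$$R^2=2L\{1-(\log L)^{-1/2}\},\qquad b^2e^{R^2/2}\,\frac{\pi\varphi(0)}{2R}=\varepsilon.$$

Let $\nu_0$ be uniform on $\{-R,R\}$. Its mixture is $f_0(y)=e^{-R^2/2}\varphi(y)\cosh Ry$. Let $\mu$ put mass $bc_je^{a_j^2/2}$ at $a_j=2R\kappa j/\pi\in[-1,1]$. Then $\mu$ has total mass zero, and

$$d(y)=(\mu*\varphi)(y)=b\,\varphi(y)\,T(2Ry/\pi).$$

By (10), uniformly in $y$,

$$\frac{(|\mu|*\varphi)(y)}{f_0(y)}\le be^{R^2/2}\sum_j|c_j|\le\exp\Big\{-\frac L{2\sqrt{\log L}}+O\Big(\frac L{\log L}\Big)\Big\}\to0.$$

Set $\nu=\{1-|\mu|(\mathbb R)\}\nu_0+|\mu|$ and $G_\pm=\nu\pm\mu$. These are probability measures. With $\bar f=\nu*\varphi$ and $u=d/\bar f$, we have $\bar f/f_0\to1$ and $u\to0$ uniformly.

Substitute $x=2Ry/\pi$. By (11), and because $\mathbb E\sin^2\omega X\to\frac12$,

$$\int\frac{d^2}{\bar f}\sim b^2e^{R^2/2}\,\frac\pi R\,\mathbb E\Big\{T(X)^2\varphi\Big(\frac{\pi X}{2R}\Big)\Big\}\sim\varepsilon.$$

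Since $y^2\varphi(y)$ is bounded, the same substitution gives $\int y^2d^2/\bar f=O(\varepsilon)$. Now

$$d'(y)=\frac{2R}\pi\,b\,\varphi(y)\,T'(2Ry/\pi)-y\,d(y),$$

so (11) yields

$$\int\frac{d'^2}{\bar f}\sim\Big(\frac{2R\omega}\pi\Big)^2\varepsilon\sim\frac2{\pi^2}\,\varepsilon\,\ell(1/\varepsilon).\tag{12}$$

Finally, $\bar fu'=d'-d\bar f'/\bar f$ and $|\bar f'/\bar f|\le|y|+R$. The second term of $\bar fu'$ thus has squared norm $O(R^2\varepsilon)$ in $L^2(1/\bar f)$, which is negligible against (12). This proves Proposition 3. □

For the upper bound in Theorem 1, apply Proposition 2 with $\bar f=(f+g)/2$, $d=f-g$ and $L=\log(1/\varepsilon)+\log\log(1/\varepsilon)$. For the lower bound, take $f,g=\bar f(1\pm u)$ from Proposition 3 with $(1-c)\varepsilon/2$ in place of $\varepsilon$, and then let $c\downarrow0$. □

### A.3 Corollary 4

(a) Put $F=f\vee\rho$ and $G=g\vee\rho$. Then

$$\frac{f'}F-\frac{g'}G=\frac{2(f'-g')}{F+G}+\Big(\frac{f'}F+\frac{g'}G\Big)\frac{G-F}{F+G}.$$

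Jensen's inequality gives $(f'/f)^2\le2\log\mathbb E(e^{Z^2/2}\mid Y=y)\le2\log(1/f)$. Since $x^2\log(1/x)$ increases on $(0,e^{-1}]$, we have $(f'/F)^2\le2\log(1/\rho)$. The same holds for $g$. The integral in (a) is therefore at most

$$8\int\frac{(f'-g')^2}{f+g}+16\log(1/\rho)\int\frac{(f-g)^2}{f+g}.$$

The last integral is at most $2h^2$. Proposition 2 with $L=\log(h^{-2})$ bounds the first.

(b) Keep $T$ and $a_j$ from A.2, and let $R\to\infty$. Let $\nu_0$ now have mass $1$ at $-R$ and mass $e^{-2R^2}$ at $R$. Put

$$f_0(y)=(\nu_0*\varphi)(y)=2e^{-3R^2/2}\varphi(y)\cosh\{R(y-R)\},$$

$$d(y)=e^{-2R^2}\varphi(y-R/2)\,T\{2R(y-R)/\pi\}.$$

Then $d=\mu*\varphi$ for a signed measure $\mu$ on the points $R/2+a_j$. We have $\varphi(y-R/2)=\varphi(y)e^{3R^2/8+R(y-R)/2}$, so (10) gives

$$|\mu|(\mathbb R)\le e^{-2R^2+o(R^2)},\qquad|\mu|*\varphi\le e^{-R^2/8+o(R^2)}f_0.$$

Put $\bar f=(\nu_0+|\mu|)*\varphi$ and $u=d/\bar f$. As before, $\bar f/f_0\to1$ and $u\to0$ uniformly. Moreover,

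$$\frac{d(y)^2}{f_0(y)}=\frac12e^{-9R^2/4}\,\frac{\varphi(y-R)\,T\{2R(y-R)/\pi\}^2}{\cosh\{R(y-R)\}}.$$

Up to translation and a constant factor, this is the integrand in Step 3 of A.2. Hence $\Delta_0=\int\bar fu^2=e^{-9R^2/4+O(\log R)}$. The logarithmic derivatives of $\varphi(y-R/2)$ and of $\bar f$ are $O(|y-R|+R)$, so the same computation gives

$$\int\bar fu'^2\sim(2R\omega/\pi)^2\Delta_0\asymp\Delta_0\,\ell(1/\Delta_0).$$

Normalize the two measures $\nu_0+|\mu|\pm\mu$, whose masses are at least one and tend to one. Let $f,g$ be their mixtures. Normalization does not change scores, so $f'/f-g'/g=2u'/(1-u^2)$, and the regret is $\{4+o(1)\}\int\bar fu'^2$.

Before normalization the squared Hellinger distance is at most $2\Delta_0$, so $h^2\le8\Delta_0$. Since $x\ell(1/x)$ increases near zero, the regret is at least $ch^2\ell(h^{-2})$.

Finally, translate both priors by $R$. They then live on $[0,2R]$ and have mass at most $e^{-2R^2+o(R^2)}$ away from zero. Hence $\mathbb Ee^{\theta^2/4}\to1$. □

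### A.4 Proposition 5

Let $g$ be the density of $Y$ given $\eta$, and let $f=\mathbb Eg$ be its marginal density. Write $s_g=g'/g$ and $s_f=f'/f$. We must bound $\mathbb E\int g(s_g-s_f)^2$.

Put $\bar f=(g+2f)/3$ and $d=g-f$, so that Proposition 2 applies. We use the elementary inequality

$$3(x-1)^2\le2(x+2)(x\log x-x+1),\qquad x\ge0,$$

from the usual proof of Pinsker's inequality (Tsybakov, 2009, Lemma 2.5). With $x=g/f$ it gives $\Delta_0\le2\,\mathrm{KL}(g\|f)$. Thus

$$\mathbb E\Delta_0\le2I(\eta;Y).\tag{13}$$

Fix $c\in(0,1)$ and split the line into three regions.

1. Where $\max(s_g^2,s_f^2)>4L$, the monotonicity of $xe^{-x/4}$ gives
$$(s_g-s_f)^2\le16Le^{-L}(e^{s_g^2/4}+e^{s_f^2/4}).$$
By Jensen's inequality, $\int ge^{s_g^2/4}\le\sqrt2$ and $\mathbb E\int ge^{s_f^2/4}=\int fe^{s_f^2/4}\le\sqrt2$. This region contributes $O(Le^{-L})$.

2. Where both squared scores are at most $4L$ and $|d|>c\bar f$, we use $g\le3\bar f$ to get
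$$g(s_g-s_f)^2\le48L\bar f\le48Lc^{-2}d^2/\bar f.$$

3. Elsewhere $g=\bar f+2d/3\ge(1-c)\bar f$, and
$$g(s_g-s_f)^2=\frac{(d'-ds_f)^2}g\le\frac{(1+c)d'^2+4L(1+c^{-1})d^2}{(1-c)\bar f}.$$

Adding the three contributions,

$$\mathbb E\int g(s_g-s_f)^2\le\frac{1+c}{1-c}\,\mathbb E\Delta_1+C_cL(\mathbb E\Delta_0+e^{-L}).$$

Apply Proposition 2 and (13). The result follows because $L=o\{L(\log L)^2\}$ and $c$ is arbitrary. □

### A.5 Theorem 6 and Corollary 7

Replacing $\boldsymbol\gamma$ by $\eta$ in (2) can only increase it, by the projection property of conditional expectation. Given $(Y_{-j},S)$, the variable $Z_j$ is still standard normal and independent of $(\theta_j,\eta)$. Apply Proposition 5 under this conditional law, average, and sum over $j$:

$$V\le(4/\pi^2+e_L)L(\log L)^2\Big\{\sum_{j=1}^pI(\eta;Y_j\mid Y_{-j},S)+pe^{-L}\Big\}.$$

By (A1), the likelihood of the included sources factors over the $w_j$. The likelihood of the excluded sources involves only the nuisance vectors. Assumption (A2) therefore makes $Y_1,\dots,Y_p$ independent given $(\eta,S)$. Hence

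$$I(\eta;Y_j\mid Y_{-j},S)\le I(\eta,Y_{>j};Y_j\mid Y_{<j},S)=I(\eta;Y_j\mid Y_{<j},S).$$

By the chain rule, the right sides sum to $I(\eta;Y\mid S)\le B$. This proves (3). Taking $L=\log(p/B)+\log\log(p/B)$ gives the asymptotic form. □

For the corollary take $\eta=(\boldsymbol\gamma,\tau)$, which satisfies (A2). The chain rule and data processing give

$$I(\eta;Y\mid S)\le K\log2+I(\tau;Y,S\mid\boldsymbol\gamma)\le K\log2+I(\tau;\tau_w\xi,\tau_\delta\xi').$$

In the last experiment, a sufficient statistic for $\tau$ is

$$\big(\log\tau_w^2+\log\|\xi\|^2,\ \log\tau_\delta^2+\log\|\xi'\|^2\big).$$

Its two components have variances bounded uniformly in $p$, so its differential entropy is bounded above by a constant. By Stirling's bound, the density of $\log\|\xi\|^2$ is at most $(p/2)^{p/2}e^{-p/2}/\Gamma(p/2)\le\sqrt p$. The conditional entropy of the statistic given $\tau$ is therefore at least $-\log p$. So the last information is at most $\log p+C$. Now take $L=\log p$ in (3). □

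### A.6 Theorem 8

The upper bound is Theorem 6 with $B=KH_2(\alpha)$.

*The construction.* Fix $\lambda>0$ and put $q=\lfloor p/K\rfloor$. Take $G_\pm$, $\bar f$ and $u$ from Proposition 3 with $\varepsilon=\lambda/q$. Choose $K$ disjoint blocks of $q$ coordinates. The Gram matrix of source $k$ has diagonal entries $n_0$ on block $k$ and zero elsewhere. Coordinates outside the blocks contribute nothing to $V$.

Measure coefficients in units of $\sigma/\sqrt{n_0}$. For a spacing $A$ and an integer $N$, let

$$w_j=Ab_j,\qquad\delta_j=Ai_j+\xi_j.$$

Here $b_j$ is a fair bit and $i_j$ is uniform on $\{1,\dots,2N\}$. The variable $\xi_j$ has law $G_+$ if $i_j$ is even and $G_-$ if $i_j$ is odd. The bits $b_j$ and the pairs $(i_j,\xi_j)$ are all independent. The nuisance coordinates are independent copies of $w_j$. Because the blocks are disjoint, the pooled and source-specific specifications give the same experiment.

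*Reduction to an ideal experiment.* For $j$ in block $k$, the source statistic is $Ab'_j$ plus standard normal noise. Here $b'_j=b_j$ if $\gamma_k=1$, and $b_j'$ is an independent fair bit otherwise. The target statistic is

$$Y_j=Ac_j+U_j,\qquad c_j=b_j+i_j,\qquad U_j=\xi_j+Z_j.$$

Keep $p$ and $K$ fixed, and let $A,N\to\infty$. Rounding to multiples of $A$ recovers $(b'_j,c_j,U_j)$ with probability tending to one, and leaves only independent source noise. The law of $(b_j,c_j)$ is within total variation $1/(2N)$ of the law of a fair bit paired with an independent uniform variable on $\{1,\dots,2N\}$.

The joint law of $\boldsymbol\gamma$, $Z$ and the recoded data is thus at vanishing total variation distance from the following ideal experiment. The signs $s_j=(-1)^{c_j-b'_j}$ are observed, fair, mutually independent and independent of $\boldsymbol\gamma$. Given the signs and $\boldsymbol\gamma$, the observations $U_j=\xi_j+Z_j$ are independent. In block $k$, the law of $\xi_j$ is $G_{s_j}$ if $\gamma_k=1$ and $(G_++G_-)/2$ otherwise. Hence $U_j$ has density $\bar f(1+\gamma_ks_ju)$. Given the signs, the rest of the data is independent of $(\boldsymbol\gamma,\xi,Z)$.

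The value of (2) converges to its ideal value. To see this, note that (2) is a finite sum of differences of terms

$$\mathbb E\{\mathbb E(Z_j\mid O)^2\}=\sup_\phi\mathbb E\{2Z_j\phi(O)-\phi(O)^2\},$$

where $O$ is the data with or without $\boldsymbol\gamma$. Restricting to $|\phi|\le M$ loses at most $\mathbb E(|Z_j|-M)_+^2$ under either law. For such $\phi$, a total variation distance $t$ changes the expectation by at most $4M\sqrt t+M^2t$. Let $t\to0$ and then $M\to\infty$. It follows that $V^\star$ is at least the ideal value.

*The ideal value.* The blocks are independent and identically distributed, so consider the first. Its likelihood ratio for $\gamma_1=1$ against $\gamma_1=0$ is

$$\Lambda=\prod_{j\le q}\{1+s_ju(U_j)\}.$$

The two conditional means of $Z_j$ differ in absolute value by $|u'(U_j)|/\{1+s_ju(U_j)\}$. Write $\mathbb E_0$ for expectation under $\gamma_1=0$. The block contributes

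$$\mathbb E_0\Big[\psi(\Lambda)\sum_{j\le q}\frac{u'(U_j)^2}{\{1+s_ju(U_j)\}^2}\Big],\qquad\psi(x)=\frac{\alpha(1-\alpha)x}{\alpha x+1-\alpha}.$$

Now let $q\to\infty$. Since $\sup|u|\to0$ and $0\le x\psi'(x)/\psi(x)\le1$, deleting one factor of $\Lambda$ multiplies $\psi(\Lambda)$ by $1+o(1)$, uniformly. By independence, the contribution is

$$\{1+o(1)\}\,\mathbb E_0\psi(\Lambda)\cdot q\int\bar fu'^2=\{1+o(1)\}\,\mathbb E_0\psi(\Lambda)\cdot\frac{2\lambda}{\pi^2}\,\ell(q).$$

Under $\mathbb E_0$, the variables $s_ju(U_j)$ are independent, centered and uniformly small, and their variances sum to $\lambda+o(1)$. The Lindeberg theorem and a second-order expansion of the logarithm give $\log\Lambda\Rightarrow\mathcal N(-\lambda/2,\lambda)$. This is the null law of the log likelihood ratio for the observation $\sqrt\lambda\gamma_1+Z_1$. Since $\psi$ is bounded and continuous,

$$\mathbb E_0\psi(\Lambda)\to\mathbb E\operatorname{Var}(\gamma_1\mid\sqrt\lambda\gamma_1+Z_1).$$

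Sum over the $K$ blocks and take the supremum over $\lambda$. This proves the lower bound.

*Small inclusion probability.* Fix $c\in(0,1)$ and take $\lambda=2(1-c)\log(1/\alpha)$. In the Gaussian experiment, given $\gamma_1=1$, the posterior log odds are

$$\log\frac\alpha{1-\alpha}+\frac\lambda2+\sqrt\lambda\,Z_1.$$

They tend to $-\infty$ in probability as $\alpha\to0$. The expected posterior variance equals $\alpha$ times the expected posterior probability of $\{\gamma_1=0\}$ when in fact $\gamma_1=1$. It is therefore $\alpha\{1-o(1)\}$.

Since $H_2(\alpha)\sim\alpha\log(1/\alpha)$ and $c$ is arbitrary, $m(\alpha)\ge\{2-o(1)\}H_2(\alpha)$. The reverse inequality $m(\alpha)\le2H_2(\alpha)$ follows by comparing the two bounds already proved. □
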